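# Bases and spanning hypertrees: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the basis theorem of Cambini, Gallo and Scutellà: given any spanning hypertree of a directed hypergraph with a square incidence matrix, that matrix is a basis exactly when the root set is empty or the root matrix is non singular. The simplification is in the combinatorial part, where no construction procedure, traversal or triangular form is needed. The algebraic part remains one classical elimination step.

*Keywords:* Hyperflows; Spanning hypertrees; Basis matrices; Root matrix

## 1. Introduction

The network simplex method rests on the description of bases by spanning trees. Cambini, Gallo and Scutellà [4, Theorem 4.1] extended this description to directed hypergraphs whose hyperarcs have at most one head. Beckenbach [1] later obtained a similar characterization for a different model, the graph-based hypergraphs of railway rotation planning.

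The argument in [4] has three stages. A greedy procedure, whose correctness is stated without proof, builds a spanning hypertree when no node is isolated. A traversal of the hypertree then puts part of the incidence matrix in triangular form. Finally, the tree variables are eliminated, with the case of an empty root set treated apart.

Here the first stage is replaced by the choice of a maximal node set containing no hyperarc. The second is replaced by the observation that the determinant of the tree block has only one non-zero term. The third is written as one column operation, which covers every spanning hypertree and also gives the value of the determinant. No result of [4] is assumed.

The tools are classical. The maximality argument is the complementary form of the fact that each node of a minimal transversal has a private edge (see [2] and [3, Fact 1]). Reading the terms of a determinant as cycles of a digraph is standard [5]. The column operation proves Schur's determinant formula [7], and is in substance the elimination performed in [4]. What we claim is a simpler complete proof from the definitions, not a new last step.

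Section 2 gives the definitions and proves that spanning hypertrees exist. Section 3 introduces the root matrix, and Section 4 proves the theorem. Section 5, on which the proof does not depend, discusses two special cases.

## 2. Hypergraphs and hypertrees

### 2.1. Hypergraphs

A *directed hypergraph* $\mathscr H=(V,E)$ consists of finitely many nodes and hyperarcs, with parallel hyperarcs allowed. A hyperarc $e$ has a tail $T_e\subseteq V$, possibly empty, and at most one head $h_e\in V\setminus T_e$. We write $S_e$ for the set of all its nodes and require $S_e\neq\emptyset$. Each $v\in T_e$ carries a multiplier $\mu_v(e)>0$.

The *incidence matrix* $M$ has $M(v,e)=1$ if $v=h_e$, $M(v,e)=-\mu_v(e)$ if $v\in T_e$, and $M(v,e)=0$ otherwise. A flow $f\in\mathbb R^E$ meets the demand vector $Mf$. When $M$ is square and non singular, it is called a *basis*. The only property of the entries used in the proof is

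$$M(v,e)\neq0\iff v\in S_e. \tag{2.1}$$

### 2.2. Spanning hypertrees

A *spanning hypertree* of $\mathscr H$ is given by a *root set* $R\subseteq V$ and an injective map $t$ from $N=V\setminus R$ to $E$, with $v\in S_{t(v)}$ for all $v\in N$, such that:

(i) the digraph on $V$ with arcs $w\to v$, for $v\in N$ and $w\in S_{t(v)}\setminus\{v\}$, has no directed cycle;

(ii) no hyperarc $e\notin t(N)$ has $S_e\subseteq R$.

The members of $E_T=t(N)$ are the *tree* hyperarcs, and those of $E_X=E\setminus E_T$ are the *external* ones.

This is the definition of [4] in different notation. There, one must be able to reassign the heads of the tree hyperarcs so that they correspond one-to-one to the non-root nodes and no directed cycle remains. Our $t(v)$ is the hyperarc whose head becomes $v$, and (ii) is their minimality condition on $R$.

**Proposition 2.1.** *Every directed hypergraph has a spanning hypertree.*

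**Proof.** The empty set contains no $S_e$, so there is an inclusion-maximal set $R\subseteq V$ containing no $S_e$. By maximality, each $v\notin R$ has a hyperarc $t(v)$ with

$$S_{t(v)}\setminus R=\{v\}. \tag{2.2}$$

Hence $t$ is injective. Every arc in (i) goes from $R$ to $N$, so there is no directed cycle. Condition (ii) holds by the choice of $R$. □

## 3. The root matrix

Let $(R,t)$ be an arbitrary spanning hypertree, not necessarily one satisfying (2.2). Group the rows of $M$ as $(R,N)$ and its columns as $(E_X,E_T)$:

$$M=\begin{bmatrix}C&B\\ D&U\end{bmatrix}.$$

The nodes of $N$ may be listed in any order, and the columns $t(v)$ are listed in the same order. The determinant of a $0\times0$ matrix is taken to be $1$.

**Proposition 3.1.** $\det U=\prod_{v\in N}M(v,t(v))\neq0$.

**Proof.** Expand the determinant over the permutations $\sigma$ of $N$:

$$\det U=\sum_\sigma \operatorname{sgn}(\sigma)\prod_{v\in N}M(\sigma(v),t(v)).$$

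If the term of $\sigma$ is non-zero, then by (2.1) there is an arc $\sigma(v)\to v$ whenever $\sigma(v)\ne v$. A non-trivial cycle of $\sigma$, read backwards, would then contradict (i). So only the identity contributes, and its term is non-zero because $v\in S_{t(v)}$. □

The *root matrix* is therefore well defined by

$$M_R=C-BU^{-1}D.$$

Its rows are indexed by $R$ and its columns by $E_X$. Reordering $N$ or $E_T$ does not change $BU^{-1}D$, so this is the root matrix of [4].

## 4. Basis characterization

**Theorem 4.1** (Cambini, Gallo and Scutellà [4], in determinant form). *Let $M$ be the incidence matrix of a directed hypergraph with $n$ nodes and $n$ hyperarcs. The hypergraph has a spanning hypertree, and for every spanning hypertree $(R,t)$ the matrix $M_R$ is square and*

$$\det M=\pm\det M_R\prod_{v\in N}M(v,t(v)). \tag{4.1}$$

*In particular, $M$ is a basis exactly when $R=\emptyset$ or $M_R$ is non singular.*

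**Proof.** Existence is Proposition 2.1, and $|E_X|=n-|N|=|R|$. Subtract from the block of external columns the block of tree columns multiplied by $U^{-1}D$. This preserves the determinant, so

$$\det\begin{bmatrix}C&B\\ D&U\end{bmatrix}=\det\begin{bmatrix}M_R&B\\ 0&U\end{bmatrix}=\det M_R\,\det U .$$

Proposition 3.1 now gives (4.1), where the sign accounts for the reordering of rows and columns. The last assertion follows because the product in (4.1) is non-zero. □

The column operation also shows what $M_R$ means for flows. Put one unit of flow on an external hyperarc $e$ and none on the other external hyperarcs. The only tree flow that leaves zero demand on $N$ is column $e$ of $-U^{-1}D$. The resulting demand at the roots is column $e$ of $M_R$. This recovers [4, Proposition 3.1].

As an illustration, take the example of [4, Section 4], with rows $1,\dots,6$ and columns $e_1,\dots,e_6$:

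$$M=\begin{bmatrix}
-1&1&0&0&0&0\\
-1&0&0&0&-1&0\\
1&-1&-1&-1&0&0\\
0&-1&-1&0&0&0\\
0&0&1&0&0&1\\
0&0&0&1&1&-2
\end{bmatrix}.$$

The set $R=\{2,3,4\}$ is maximal among those containing no hyperarc, and we may take $t(1)=e_1$, $t(5)=e_3$ and $t(6)=e_4$. The column combinations $e_2+e_1$, $e_5-e_4$ and $e_6-e_3+2e_4$ vanish outside $R$. On $R$ they give

$$M_R=\begin{bmatrix}-1&-1&0\\0&1&-1\\-1&0&1\end{bmatrix},\qquad \det M_R=-2 .$$

The product in (4.1) is $-1$. Thus $|\det M|=2$, and $M$ is a basis.

## 5. Special cases

### 5.1. Hypertrees of depth one

For the hypertrees of Proposition 2.1, condition (2.2) says that $U$ is diagonal. The root matrix then has the explicit entries

$$M_R(r,e)=M(r,e)-\sum_{v\in S_e\setminus R}\frac{M(r,t(v))\,M(v,e)}{M(v,t(v))}.$$

Hence every basis can be recognized through a hypertree in which each non-root node is attached directly to roots, or spanned by a hyperarc with no other node. Independent sets are used in a similar way to produce diagonal blocks in sparse elimination [6].

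### 5.2. Prescribed root matrices

**Proposition 5.1.** *Every real $k\times k$ matrix $Q$, $k\geq1$, is a root matrix of a directed hypergraph with $2k$ nodes and $2k$ hyperarcs, in which only the multipliers depend on $Q$.*

**Proof.** Let $R=\{r_1,\dots,r_k\}$ and $N=\{v_1,\dots,v_k\}$, and choose $\alpha>\max_{i,j}|Q_{ij}|$. For each $j$, take two parallel hyperarcs with tail $R$ and head $v_j$. The first is $t(v_j)$ and has multiplier $\alpha+Q_{ij}$ at $r_i$. The second is external and has all its multipliers equal to $\alpha$. All arcs in (i) go from $R$ to $N$, and every hyperarc meets $N$, so $(R,t)$ is a spanning hypertree. Since $U=D=I$, we get $M_R=C-B=Q$. □

So the test on $M_R$ in Theorem 4.1 includes the test of an arbitrary matrix for singularity. It cannot be replaced by a condition on heads and tails alone.

**Remarks.** Proposition 2.1 simplifies the proof, but it is not meant for use in a simplex code, where few roots are desirable. On an ordinary directed cycle with $n\geq3$ nodes it gives at least $n/3$ roots, since every non-root is adjacent to a root, whereas one root suffices. Theorem 4.1 holds for all spanning hypertrees, so an implementation remains free to choose a better one.
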